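# Learning Shields that Admit Every Safest Controller: An Exponential Gap in Safety Violations between Model-Based and Model-Free Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of learning a shield for an unknown finite Markov decision process (MDP). The shield must never block a policy that maximizes the probability of safety, and every policy it admits must be within $\epsilon$ of that maximum. For a known MDP, one bit per state-action pair suffices. Given a lower bound $p$ on the nonzero transition probabilities, we give a model-based algorithm whose number of episodes, and hence of safety violations, is polynomial in the size of the MDP and $1/\epsilon$. This number is independent of $p$, although episodes can be long. In contrast, on $n$-state MDPs with two actions and $p\le 1/(56n)$, any learner whose shield is described by at most $n^2/140$ bits needs $\Omega(1/(np^2))$ violations, even with a simulator. For $p=2^{-n}$ the gap is exponential. We also show that avoiding exponentially many violations requires $\Omega(n)$ bits of run-time memory in the shield. Finally, task-independent action pruning needs exponentially many violations even if lower-priority tasks may suffer a constant loss.

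## I. Introduction

Control tasks often come with ranked objectives. A delivery drone should above all avoid crashing, then complete its route, and only then save energy. Bozkurt, Wang and Pajic [1] formalized this as a lexicographic order on a safety specification, a linear temporal logic (LTL) specification and a discounted return. Their model-free reinforcement learning (RL) method estimates the safest actions in each state, prunes the others, and pursues the remaining objectives with what is left. Other lexicographic RL methods share this design [2], [3].

The pruned action sets form a *shield* [4] with two properties. It is *sound*: every admitted policy is as safe as possible. It is also *transparent*: every safest policy is admitted, so nothing is lost for the lower priorities. The guarantee in [1] is asymptotic and holds for sufficiently small thresholds. It leaves open how many safety violations are needed to obtain such a shield, and whether avoiding a model increases that number.

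Probabilistic shields are usually computed from a known model [5], [6]. Recent methods use a learned model, either proving soundness for the true MDP [7] or updating the shield during learning [8]. If safety can be ensured with probability one, the safe actions can be learned model-free with finite sample bounds [9]. We allow some risk to be unavoidable, which is the situation in which ranking safety first differs from imposing it as a hard constraint.

Model-freeness is commonly defined by storage: a model-free learner keeps much less than the transition table [10]. For discounted and weakly communicating average-reward MDPs with a simulator, this restriction costs at most logarithmic factors in samples [11]. An exponential separation is known for large state spaces, under a definition based on function approximation [12].

In this work, we show that shield learning exhibits an exponential separation already for tabular MDPs. Consider $n$ states, $m$ state-action pairs, and a known lower bound $p$ on the nonzero transition probabilities. Some such information is necessary for infinite-horizon guarantees [13], [14].

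- A model-based learner obtains a transparent, $\epsilon$-sound shield from $\tilde O(n^3m^6/\epsilon^3)$ episodes, regardless of $p$ (Theorem 1). The shield stores an estimated model and remembers which pairs have been used.
- With two actions and $p\le1/(56n)$, a learner whose shield fits in $n^2/140$ bits needs $\Omega(1/(np^2))$ violations (Theorem 2).
- Even for $p=1/4$, shields with fewer than about $n/4$ bits of run-time memory need $2^{\Omega(n)}$ violations. For action pruning, this holds even if transparency is only approximate (Theorem 3).

Thus both the stored model and the run-time memory of our shield are necessary. These results concern shields, which must serve all lower-priority tasks, and not the learning of a single policy. Theorem 1 bounds episodes rather than their lengths, and Theorem 2 relies on exact transparency.

Our exploration procedure combines the known/unknown distinction of R-max [15] with the idea of reaching a pair and then repeatedly returning to it, which comes from horizon-free RL [16]. We also use a classical perturbation bound [17]–[19]. To our knowledge, the shield construction and the lower bounds are new.

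## II. Preliminaries and Problem Statement

### A. Markov Decision Processes

**Definition 1.** An MDP is a tuple $\mathcal M=(S,s_0,A,P)$, where $S$ is a set of $n$ states, $s_0$ is the initial state, $A(s)$ is the finite nonempty set of actions in $s$, and $P(s,a,\cdot)$ is a distribution on $S$. The set of pairs $X=\{(s,a):a\in A(s)\}$ has size $m$.

An *edge* is a triple with $P(s,a,s')>0$, and the edges form the *graph* of $\mathcal M$. A policy maps each history $s_0a_0\dots s_t$ to a distribution on $A(s_t)$. It is *pure memoryless* if it fixes one action per state.

### B. Linear Temporal Logic

As in [1], specifications are handled by composing the environment with an automaton [20], and $\mathcal M$ denotes the product. A safety specification yields a set of *unsafe* states that cannot be left, and the objective is never to enter it. A general LTL specification yields a parity condition on the states. Safety is a special case.

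For a parity objective $\Phi$, let $V(s)$ be the maximal probability of $\Phi$ from $s$. One pure memoryless policy attains $V$ from all states, and the same holds for reachability [20], [21]. The gap
$$\Delta(s,a)=V(s)-\textstyle\sum_{s'}P(s,a,s')V(s')$$
is nonnegative, and every policy $\pi$ satisfies, for all $t$,
$$\Pr\nolimits_\pi(\Phi)\le \mathbb E_\pi V(s_t)=V(s_0)-\sum_{i<t}\mathbb E_\pi\Delta(s_i,a_i).\tag{1}$$
Hence an optimal policy almost surely uses only pairs in $U^*=\{x\in X:\Delta(x)=0\}$.

### C. Shields

**Definition 2.** A *shield* maps each history $s_0a_0\dots s_t$ to a nonempty set of permitted actions in $A(s_t)$. It has $M$ *modes* if this set depends only on $s_t$ and on the state of a deterministic $M$-state automaton that reads the history. A policy *complies* if it almost surely takes only permitted actions.

Action pruning is the case $M=1$.

**Definition 3.** A shield is *transparent* if every policy with $\Pr_\pi(\Phi)=V(s_0)$ complies. For a safety objective, it is *$\epsilon$-sound* if every complying policy is safe with probability at least $V(s_0)-\epsilon$.

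For safety, pruning to $U^*$ is transparent and $0$-sound [1]. Any transparent shield leaves the set of safest policies unchanged. It therefore preserves the solutions of the lexicographic problem of [1] for every LTL task and reward.

### D. Problem Formulation

The learner knows $S$, $A$, $\Phi$ and a number $p>0$ such that every edge has probability at least $p$. It runs *episodes*, which start in $s_0$ and end when it chooses. A *simulator* is stronger and samples any requested pair. A *violation* is an observed transition from a safe state to an unsafe one, so an episode contains at most one.

**Problem 1.** Given $\epsilon,\delta\in(0,1)$, learn with as few violations as possible a shield that is transparent and $\epsilon$-sound with probability at least $1-\delta$.

It is tempting to permit every action that the data cannot rule out as optimal. The following example shows that this fails.

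**Example 1.** A drone launches from a hub and arrives at one of two sites, each with probability $1/2$. There it can *land* or *return* to the hub. Returning causes a crash with a tiny probability $d$. Landing ends the mission, safely with probability $1/2+2d$ at the *good* site and $1/2$ at the other. The safest policy lands at the good site and returns from the other.

Until about $1/d^2$ landings have been observed, either site may be the good one, so each return action may be optimal. Yet permitting both admits a policy that never lands, and this policy crashes with probability one.

## III. Model-Based Learning of Transparent Shields

In this section, $\Phi$ is any parity objective. Our shield tests whether the actions used so far are *jointly* near-optimal. We fix
$$\alpha=\frac{\epsilon}{14m},\qquad \xi=\frac{\alpha}{8n},\qquad N=\Big\lceil \frac3{\xi^{2}}\ln\frac{4nm}{\delta}\Big\rceil,\qquad \kappa=\Big\lceil\frac{2m^2}{\alpha}\ln\frac{2(nmN+1)}{\delta}\Big\rceil .$$
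Note that $e^\alpha\le 7/6$.

### A. Estimated MDP Construction

The following bound is well known [17]–[19].

**Lemma 1.** *Let two finite MDPs have the same graph. Suppose their transition probabilities differ in at most $n$ states, and there by a factor of at most $e^{\alpha/(2n)}$. For any reachability or parity objective and any start state, the probabilities under a fixed pure memoryless policy differ by a factor of at most $e^\alpha$, and hence by at most $\alpha$. The same holds for the maximal probabilities.*

*Proof.* Fix the policy. A parity objective amounts to reaching the accepting bottom components, which depend only on the graph. Let $Z$ consist of the target and the states that cannot reach it. A *forest* selects one outgoing edge for each state outside $Z$ without forming a cycle, and its weight is the product of the selected probabilities.

By [17, Ch. 6, Lemma 3.3], the probability of reaching the target from $s\notin Z$ is the total weight of the forests in which $s$ leads to the target, divided by the total weight of all forests. Each total changes by a factor of at most $e^{\alpha/2}$. Maximizing over pure memoryless policies gives the last claim. ∎

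An edge $(s,a,s')$ becomes *known* at its $N$-th observation. If this happens at the $T$-th execution of $(s,a)$, its *weight* is $N/T$, rounded down to an integer power of $1+\xi$. The weights are *accurate* if each is within a factor $e^{2\xi}$ of the true probability.

**Lemma 2.** *With probability at least $1-\delta/2$, all weights ever assigned are accurate.*

*Proof.* The successive outcomes of a pair are i.i.d., so $T$ is a sum of $N$ independent geometric variables. By [22], the probability that $T\ge y\,\mathbb ET$ for $y\ge1$, or that $T\le y\,\mathbb ET$ for $y\le1$, is at most $e^{-N(y-1-\ln y)}$. For $y=e^{\pm\xi}$ this is at most $e^{-N\xi^2/3}$. Take a union bound over at most $nm$ edges. Rounding contributes another factor of at most $e^\xi$. ∎

We define two MDPs on $S\cup\{\dagger\}$, where $\dagger$ is an absorbing losing state.

- In $\hat P$, a pair follows its known edges with probabilities proportional to their weights.
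- In $P^\circ$, it follows them with probabilities proportional to $P$.

In both, a pair without known edges moves to $\dagger$. If the weights are accurate, the two kernels differ by a factor of at most $e^{4\xi}=e^{\alpha/(2n)}$, so Lemma 1 applies. Let $\hat V,V^\circ$ be their values, and let $\hat\rho(s),\rho(s)$ be their maximal probabilities of reaching $s$ from $s_0$.

Let $\lambda(x)$ be the total true probability of the unknown edges of the pair $x$. It is either $0$ or at least $p$. Run a policy in $P^\circ$ and *mark* each execution of $x$ independently with probability $\lambda(x)$. Up to the first mark, this has the same law as the run in $P$ up to its first unknown edge.

Let $u(s)$ be the maximal probability in $P$ of ever traversing an unknown edge from $s$. By this coupling, the probabilities of $\Phi$ from $s$ in $P$ and $P^\circ$ differ by at most $u(s)$ under every policy. Moreover,
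$$|V(s)-V^\circ(s)|\le u(s),\qquad \rho(s)\,u(s)\le u(s_0).\tag{2}$$
The second inequality follows by first heading for $s$ and then maximizing the probability of a mark.

### B. Exploration

For $x=(s,a)$, let $\pi_x$ be a pure memoryless policy that takes $a$ in $s$ and, from all other states, maximizes the $\hat P$-probability of reaching $s$.

> **Algorithm 1 (exploration).** Repeat the following until $\kappa$ consecutive episodes traverse no unknown edge.
>
> 1. Draw $x=(s,a)\in X$ uniformly and start an episode.
> 2. Follow $\pi_x$ until an unknown edge is traversed, $x$ has been executed $\lceil1/p\rceil$ times, or $s$ is unreachable in $\hat P$ from the current state.
> 3. Update the counts, the weights and $\hat P$.

Each episode ends almost surely, since $\pi_x$ reaches $s$ with positive probability whenever $s$ is reachable in $\hat P$.

**Lemma 3.** *Algorithm 1 uses at most $(nmN+1)\kappa$ episodes. With probability at least $1-\delta$, it ends with accurate weights and $u(s_0)\le\alpha$.*

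*Proof.* At most $nmN$ episodes traverse an unknown edge. Cutting after each of them gives at most $nmN+1$ streaks of at most $\kappa$ episodes each. Within a streak, $\hat P$ is fixed.

Suppose a streak starts with accurate weights and $u(s_0)>\alpha$. Let $q_x(\pi)$ and $\hat q_x(\pi)$ be the probabilities in $P^\circ$ and $\hat P$ that some execution of $x$ is marked, using the true $\lambda=\lambda(x)$ in both. By a union bound, some $x=(s,a)$ has $\max_\pi q_x(\pi)>\alpha/m$. In particular, $\lambda\ge p$.

Both quantities are reachability probabilities, obtained by diverting $x$ to a new target with probability $\lambda$. So Lemma 1 applies, and $\hat q_x$ has a pure memoryless maximizer, which must take $a$ in $s$. For any pure memoryless policy that does so,
$$\hat q_x=\frac{r_0\lambda}{1-(1-\lambda)r_1},$$
where $r_0$ is the probability of reaching $s$ and $r_1$ is the probability of returning to $s$ after $a$. The policy $\pi_x$ maximizes both. It therefore maximizes $\hat q_x$ *whatever the value of $\lambda$*, and Lemma 1 gives $q_x(\pi_x)\ge e^{-2\alpha}\alpha/m$.

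If $Y$ is the number of executions of $x$, then $q_x=\mathbb E[1-(1-\lambda)^Y]$. Replacing $Y$ by $\min(Y,\lceil1/p\rceil)$ retains at least a fraction $1-1/e$ of this expectation. Since $e^{-2\alpha}(1-1/e)\ge1/2$ and $x$ is drawn with probability $1/m$, each episode of the streak traverses an unknown edge with probability at least $\alpha/(2m^2)$.

The streak thus terminates the algorithm with probability at most $\delta/(2(nmN+1))$. A union bound over the streaks and Lemma 2 complete the proof. ∎

### C. Shield Construction

For $U\subseteq X$, define the *loss*
$$\ell_U(s)=V(s)-\inf\mathbb E_s\,V(s_\tau).$$
The infimum ranges over policies and bounded, possibly randomized, stopping times $\tau$ such that only pairs in $U$ are executed before $\tau$. Define $\ell^\circ_U$ and $\hat\ell_U$ in the same way from $(P^\circ,V^\circ)$ and $(\hat P,\hat V)$.

One minus the infimum is a maximal reachability probability. To see this, keep only the pairs in $U$ and give each state $s'$ a stop action that hits a target with probability $1-V(s')$. Losses can therefore be computed by linear programming. For accurate weights,
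$$|\hat\ell_U(s)-\ell^\circ_U(s)|\le3\alpha.\tag{3}$$
Indeed, by Lemma 1, changing the initial value, the terminal values and the kernel each contributes at most $\alpha$.

Call $U$ *admissible* if $\hat\rho(s)\hat\ell_U(s)\le6\alpha$ for all $s\in S$. Subsets of admissible sets are admissible. Let the *backup* $\hat\pi$ be a pure memoryless policy that is optimal in $\hat P$ from all states.

> **Algorithm 2 (shield).** Maintain the set $U$ of pairs used so far in the run. In state $s$, permit $\hat\pi(s)$ and every action $a$ for which $U\cup\{(s,a)\}$ is admissible.

Once $U$ becomes inadmissible, only the backup is permitted. The next two lemmas assume accurate weights and $u(s_0)\le\alpha$.

**Lemma 4.** *Every $U$ with $\max_s\ell_U(s)\le\alpha/2$ is admissible. In particular, the shield is transparent.*

*Proof.* Take a policy and a stopping time $\tau$ from the definition of $\ell^\circ_U(s)$. Run them in $P$, stopping early just after any unknown edge. Let $F$ be the event that no unknown edge is traversed. By (2),
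$$\begin{aligned}V(s)-\ell_U(s)&\le\Pr(F^c)+\mathbb E[V(s_\tau);F]\\&\le\Pr(F^c)+\mathbb E[u(s_\tau);F]+\mathbb E[V^\circ(s_\tau);F]\\&\le u(s)+\mathbb E^\circ V^\circ(s_\tau).\end{aligned}$$
The last step uses the coupling, together with the fact that the first two terms are the probability of an unknown edge under a policy that maximizes it from time $\tau$ on.

Using (2) again gives $\ell^\circ_U\le\ell_U+2u$. By (3), (2) and $\hat\rho\le\frac76\rho$,
$$\hat\rho\,\hat\ell_U\le\ell_U+\tfrac73\alpha+3\alpha\le6\alpha.$$
Finally, $V(s_t)$ is a martingale while pairs in $U^*$ are used, so $\ell_{U^*}=0$. All subsets of $U^*$ are thus admissible, and (1) gives transparency. ∎

**Lemma 5.** *For every complying policy $\pi$ and every $t$, following $\pi$ for $t$ steps and $\hat\pi$ afterwards satisfies $\Phi$ with probability at least $V(s_0)-\epsilon$.*

*Proof.* For admissible $U$, (3) gives $\rho\,\ell^\circ_U\le\frac76\cdot6\alpha+3\alpha=10\alpha$.

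Run the policy in $P^\circ$. Before $\dagger$, this produces only histories that are possible in $P$, so the policy still complies. Let $\tau$ be the earliest of $t$, the arrival at $\dagger$, and the first time the chosen pair makes the used set inadmissible. From $\tau$ on, the run follows $\hat\pi$ or stays in $\dagger$.

Split $[0,\tau)$ into stages, starting a new stage whenever a pair is used for the first time. The pair $(s,a)$ starts at most one stage, and does so with probability at most $\rho(s)$. That stage uses only pairs from an admissible set determined at its start. So the conditional expected decrease of $V^\circ$ during the stage is at most $10\alpha/\rho(s)$. Summing over the pairs with $\rho(s)>0$,
$$\mathbb E^\circ V^\circ(s_\tau)\ge V^\circ(s_0)-10m\alpha.$$

By Lemma 1, $\hat\pi$ is $2\alpha$-optimal in $P^\circ$ from every state. Transferring both the achieved probability and the value from $P^\circ$ to $P$ costs at most $2u(s_0)\le2\alpha$. The total is $(10m+4)\alpha\le\epsilon$. ∎

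We now combine these lemmas. The notation $\tilde O$ hides logarithms of $m/(\epsilon\delta)$ only.

**Theorem 1.** *Let $\mathcal M$ have edge probabilities at least $p$, and let $\Phi$ be a parity objective. Algorithm 1 uses $\tilde O(n^3m^6/\epsilon^3)$ episodes. With probability at least $1-\delta$, the shield of Algorithm 2*

1. *is transparent and has the backup guarantee of Lemma 5;*
2. *is $\epsilon$-sound, if $\Phi$ is a safety objective;*
3. *has $2^m$ modes and is described by $O\big(nm(\log(2m/\epsilon)+\log\log(4/p))\big)$ bits.*

*With a simulator, $\tilde O(n^2m^3/(p\epsilon^2))$ sampled transitions give the same guarantees.*

*Proof.* The episode bound and the first item follow from Lemmas 3–5. For safety, Lemma 5 shows that a complying policy stays safe for $t$ steps with probability at least $V(s_0)-\epsilon$. Letting $t\to\infty$ gives the second item.

The shield is determined by the known edges and the exponents of their weights. These are integers of magnitude $O(1+\xi^{-1}\ln(1/p))$, which gives the third item.

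With a simulator, sample each pair $\lceil2N/p\rceil$ times. On the event in the proof of Lemma 2, every edge has $T\le e^\xi N/p\le2N/p$. All edges then become known, so $u=0$. ∎

Hence any learner for the lower priorities can be run behind the safety shield. Each of its episodes is within $\epsilon$ of maximal safety, and the lexicographic optimum remains available to it.

## IV. Lower Bounds for Model-Free Learning and Action Pruning

Our hard instances extend Example 1. They have hubs $h_1=s_0,h_2,\dots$, in which the controller can *launch* or, except in the last hub, move to the next one. At each site it can *land* or *return*. Landing leads to a safe sink with probability $1/2+\eta$ at good sites and $1/2$ at the others, and otherwise to an unsafe sink. Every state has at most two actions and its own label. The learner may use a simulator and unlimited working memory.

### A. Hidden Landing Sites

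Let $\Pr$ be the joint law of a random instance and the learner's run. Let $\Pr_0$ be the same law, except that every landing succeeds with probability $1/2$. In both, we stop the learner at its $(K+1)$-th violation.

**Lemma 6.** *Let $\eta\le1/8$. Suppose the set of good sites is drawn independently of the rest of the instance and contains each site with probability at most $\zeta$. Then every event $E$ satisfies*
$$\Pr(E)\le\Pr\nolimits_0(E)+2\eta\sqrt{\zeta(K+1)}.$$

*Proof.* Under $\Pr_0$, each landing is a violation with probability $1/2$, so there are at most $2(K+1)$ landings in expectation. The run is independent of the good sites, so at most $2\zeta(K+1)$ of these are at good sites in expectation. Each contributes $-\frac12\ln(1-4\eta^2)\le4\eta^2$ to $\mathrm{KL}(\Pr_0\|\Pr)$, and no other transition contributes. Pinsker's inequality gives the claim. ∎

### B. Model-Free Shields

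A *$B$-bit learner* outputs one of at most $2^B$ shields from a list that may depend on $n$ and $p$. This covers every method whose shield is determined by $B$ stored bits, such as a fixed number of Q-tables with $o(n)$ bits per entry when $B=n^2/140$ and $n$ is large. The shield itself may use unlimited memory at run time.

**Theorem 2.** *Let $n\ge66$ be even and $p\le1/(56n)$. There is a family of $n$-state MDPs with a common graph, at most two actions per state, and edge probabilities at least $p$, for which the following holds. Let $B\le n^2/140$. Suppose that on every member, with probability at least $3/4$, a $B$-bit learner outputs a transparent $\frac14$-sound shield after at most $K$ violations. Then*
$$K+1\ge\frac1{1300\,np^2}.$$

*Proof.* Write $n=2w+2$. Then $w\ge32$ and $B\le w^2/32$. Take $w$ hubs, $w$ sites, and $\eta=14wp\le1/8$. An instance is given by a matrix $G\in\{0,1\}^{w\times w}$ and a single good site $z^*$. Returning leads surely to $h_1$. A launch from $h_j$

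- crashes with probability $7p$;
- reaches site $z$ with probability $1/(2w)$ if $G_{jz}=1$, and with probability $p$ if $G_{jz}=0$;
- otherwise leads to $h_1$.

The graph does not depend on $(G,z^*)$, and every policy reaches a sink almost surely. Let $\pi_{jz}$ be the policy that always launches from $h_j$ and lands only at $z$.

*If $G_{jz^*}=1$, then $\pi_{jz^*}$ is a safest policy.* Its safety probability is $v=(\frac12+\eta)/(1+\eta)$, which lies strictly between $\frac12$ and $\frac12+\eta$. Let $f$ equal $\frac12+\eta$ at $z^*$, $v$ at all hubs and other sites, $1$ at the safe sink, and $0$ at the unsafe sink. A launch that reaches $z^*$ with probability $q\le1/(2w)$ changes $f$ in expectation by $q\eta v-7pv\le0$. No other action increases $f$ in expectation. Hence $V(h_1)\le v$.

*If $G_{jz}=0$, then $\pi_{jz}$ complies with no $\frac14$-sound shield.* It reaches $z$ before crashing with probability $p/(p+7p)=1/8$. In contrast, landing at the first site reached is safe with probability at least $\frac12\cdot\frac{w}{w+7}>\frac38$.

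Since the graph is common to all instances, whether $\pi_{jz}$ complies depends only on the shield. Each shield thus defines a binary matrix $C$, with $C_{jz}=1$ exactly when $\pi_{jz}$ complies. By the two claims, success implies the event
$$E:\quad C\le G\text{ entrywise, and column }z^*\text{ of }C\text{ equals column }z^*\text{ of }G.$$

Draw $G$ and $z^*$ uniformly and independently. Under $\Pr_0$, the output is independent of $z^*$. If $E$ occurs, so does one of the following events.

1. Some shield in the list has $C\le G$ and more than $B+5$ ones in $C$. This has probability at most $2^B2^{-B-5}=1/32$.
2. Column $z^*$ of $G$ has fewer than $w/4$ ones. By Hoeffding's inequality, this has probability at most $e^{-w/8}\le e^{-4}$.
3. The output matrix has at most $B+5$ ones, and at least $w/4$ of them are in column $z^*$. At most $4(B+5)/w$ columns contain that many ones, so this has probability at most $4(B+5)/w^2\le\frac18+\frac{20}{1024}$.

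Thus $\Pr_0(E)<1/5$. Lemma 6 with $\zeta=1/w$ gives
$$\tfrac34\le\tfrac15+28p\sqrt{w(K+1)}.$$
The bound follows since $w<n/2$. ∎

For $p=2^{-n}$, Theorem 1 solves these instances with polynomially many violations and $O(n^2\log n)$ bits. With $n^2/140$ bits, $\Omega(4^n/n)$ violations are necessary. This is so even though every instance has a transparent, $0$-sound shield described by $O(n)$ bits, namely $U^*$.

### C. Shields with Few Modes

We now allow descriptions of any length and restrict the run-time memory. Call a shield *approximately transparent* if, for every LTL task, some complying policy comes within $1/4$ of the highest probability that a safest policy achieves for that task.

**Theorem 3.** *Let $k\ge4$. There is a family of MDPs with $4k+2$ states, a common graph, at most two actions per state, and edge probabilities at least $1/4$, for which the following holds. Suppose that on every member, with probability at least $3/4$ and after at most $K$ violations, a learner outputs a $\frac14$-sound shield of one fixed type among the following:*

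1. *transparent, with at most $2^{k-1}$ modes;*
2. *approximately transparent, with one mode.*

*Then $K+1\ge4^k/128$.*

*Proof.* Take $k$ hubs. A launch from $h_i$ reaches the sites $(i,0)$ and $(i,1)$ with probability $1/2$ each. Returning enters a chain of $k$ states. Each of them leads to $h_1$ with probability $1/2$ and otherwise advances, the last one into the unsafe sink. A return therefore crashes with probability $d=2^{-k}$. Set $\eta=2d$. For a uniformly random $\sigma\in\{0,1\}^k$, the good sites are the sites $(i,\sigma_i)$.

Every policy reaches a sink almost surely. Assign $v=(\frac12+\eta)/(1+d)$ to the hubs, $\frac12+\eta$ to the good sites, and $(1-d)v>\frac12$ to the other sites. Assign $1$ and $0$ to the sinks, and extend the function to the chain by averaging. No action increases it in expectation, and only returning from a good site or landing at another site decreases it. So every policy avoiding these two mistakes is a safest policy. A policy that never lands has safety probability $0$ and cannot comply with a $\frac14$-sound shield.

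*Type 1.* A *round* $(i,b)$ starts in $h_1$, moves to $h_i$, launches, arrives at $(i,b)$ and returns. Let $R_0=\varnothing$. Let $R_{r+1}$ contain a mode $\mu$ if, for every $i$, there is a $b$ such that round $(i,b)$ started in $\mu$ either contains a forbidden action or can end in $h_1$ with a mode in $R_r$. These sets increase and stabilize. The *rank* of $\mu$ is the least $r$ with $\mu\in R_r$, or $\infty$ if there is none.

From a mode of infinite rank, some $i$ has both of its rounds permitted, and these can end only in modes of infinite rank. If the initial mode had infinite rank, some complying policy would therefore never land. So its rank is finite.

For each mode $\mu$ of finite rank, fix a vector $b(\mu)\in\{0,1\}^k$ of outcomes witnessing that rank. These at most $2^{k-1}$ vectors depend only on the shield.

Now suppose the shield is transparent for $\sigma$. Call a round $(i,b)$ *correct* if $b\ne\sigma_i$. Every finite sequence of correct rounds has positive probability under some safest policy, and so is permitted. Among the modes reachable by such sequences, take $\mu$ of least rank.

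If $b_i(\mu)\ne\sigma_i$ for some $i$, then round $(i,b_i(\mu))$ is correct and hence permitted. It can therefore end in a mode of smaller rank, a contradiction. Thus $\sigma=b(\mu)$. Success implies that $\sigma$ is among the at most $2^{k-1}$ vectors of the output shield, which has $\Pr_0$-probability at most $1/2$.

*Type 2.* Consider the LTL task of eventually landing at $(1,\sigma_1)$. The safest policy that always launches from $h_1$ achieves it with probability $1/(1+d)>3/4$. If the shield forbids launching from $h_1$, or forbids returning from $(1,1-\sigma_1)$, no complying policy achieves more than $1/2$. So it permits both. By soundness, it must then forbid returning from $(1,\sigma_1)$. Success thus implies that the shield identifies $\sigma_1$, which has $\Pr_0$-probability at most $1/2$.

For either type, Lemma 6 with $\zeta=1/2$ gives $\frac14\le2\eta\sqrt{(K+1)/2}$, which is the claimed bound. ∎

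The second case applies to any pruning rule that does not depend on the lower-priority task, including thresholding of estimated safety values. No choice of thresholds, discount factors or step sizes avoids the bound.

## V. Case Study

We work out the behavior of the learned shield in Example 1 analytically. Assume that Algorithm 1 succeeds and that $d\le\alpha/6$.

By the calculation in Theorem 3, the hub has value $(\frac12+2d)/(1+d)$. Consider the mistaken policy that returns from the good site and lands at the other. Its safety probability from the hub is $\frac12/(1+d)$. Its shortfall is largest at the good site, where it equals $2d+d/(1+d)\le3d$. The pairs it uses therefore have loss at most $\alpha/2$. By Lemma 4, both this policy and the safest policy comply.

A set containing the launch and both returns is inadmissible, since otherwise the policy that never lands would comply. The drone may thus choose either site and return from it any number of times. A later return from the other site is permitted only if it is the backup action, and it hands control to the backup.

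The shield never has to determine which site is good, and the bound on its violations stays fixed as $d\to0$. A sound and transparent pruning must identify the good site. By Lemma 6, doing so with probability $3/4$ requires $K+1\ge1/(128d^2)$.

## VI. Conclusion

We have shown that, given a lower bound on the transition probabilities, a shield that admits all safest controllers and only nearly safest ones can be learned with polynomially many violations. The shield checks the used actions jointly against an estimated model. For MDPs with two actions, its run-time memory is optimal up to a constant factor. When $p=2^{-n}$, its description length is optimal up to a logarithmic factor, and model-free learners need exponentially many violations.

We have not optimized the polynomial in Theorem 1. It also remains open whether short descriptions force exponentially many violations when $1/p$ is polynomial in $n$.
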